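# UNIFORM SUPERLINEAR CONVERGENCE OF A PARAMETRIC CONTINUATION METHOD NEAR SINGULAR SOLUTIONS

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the family of iterations in Banach spaces that joins Chebyshev's method ($\alpha=0$) to the super-Halley method ($\alpha=1$), when the derivative at the solution is singular or nearly singular. We give an explicit rule that resets $\alpha\in[25/27,3]$ at each step and makes no rank decision. The second derivative is assumed to be $\omega$-continuous, where the concave modulus $\omega$ vanishes at zero and is known up to a constant factor. Near a simple fold, after one Newton step from a cone around the kernel, the errors satisfy $e_{n+1}\le Ce_n\sqrt{\omega(e_n)}$. The constant $C$ is the same for all nearby equations, whether their solutions are regular or singular. No one-point iteration based on $F,F',F''$ has a uniform one-step estimate of smaller order. For a Hölder continuous $F''$ we also treat 2-regular singular points with kernels of any dimension. Accuracy $\varepsilon$ is then reached in $O(\log\log(1/\varepsilon))$ steps, uniformly for nearby solutions and suitable starting points in a narrow cone. Every fixed $\alpha$, and indeed every fixed rational weight function, needs at least a constant times $\log(1/\varepsilon)$ steps in the worst case.

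*Mathematics Subject Classification.* 65J15, 47J25, 65H10.

*Key words and phrases.* Continuation method, singular solution, turning point, $\omega$-continuity, recurrence relations, uniform order of convergence.

### 1. Introduction

Let $X$ and $Y$ be real Banach spaces and let $F:\Omega\subseteq X\to Y$ be twice Fréchet differentiable. We wish to approximate a solution $x^*$ of

$$F(x)=0. \tag{1}$$

Put $d=F'(x)^{-1}F(x)$ and $L=F'(x)^{-1}F''(x)d$. The maps

$$J_\alpha(x)=x-d-\tfrac12Ld-\tfrac{\alpha}{2}L^2(I-L)^{-1}d \tag{2}$$

form the line through Chebyshev's method $J_0$ and the super-Halley method $J_1$. Ezquerro, Gutiérrez and Hernández [4] analysed this family under Kantorovich-type conditions. Prashanth and Gupta [17] viewed it as a continuation between the two methods. They proved semilocal convergence for each fixed $\alpha\in[0,1]$ when $F''$ is $\omega$-continuous, with $R$-order $2+p$ in the Hölder case. That order is the same for all $\alpha$, so it remains to explain what can be gained from the parameter. We shall see that the gain appears when $F'(x^*)$ loses invertibility.

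*Example.* The first Hammerstein equation treated in [17] depends on a load parameter, and its branch of positive solutions ends at a turning point (see Section 4). The scalar model of this situation is $x^2=\sigma^2$ with $\sigma\ge0$ small. For $\sigma=0$ we have $J_\alpha(x)=(3-\alpha)x/8$, so convergence is at best linear unless $\alpha=3$. But the value $\alpha=3$ fails for small $\sigma>0$, because

$$J_3(\sigma\xi)=\sigma\,\frac{9\xi^4-2\xi^2+1}{4\xi^3(\xi^2+1)}$$

has the superattracting cycle $\xi=0,\infty$. Thus no fixed parameter serves both cases.

Newton's method converges only linearly at the usual singular solutions. This was shown for starting points in cones and starlike domains by Reddien [18], Griewank [8], and Decker, Keller and Kelley [2]. Izmailov, Kurennoy and Solodov [10] proved it under 2-regularity, and Decker and Kelley [3] studied nearly singular roots. For kernels of arbitrary finite dimension, the accelerations in [6, 15] improve the linear rate.

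At an exactly singular solution with a one-dimensional kernel, superlinear convergence is known. Kelley and Suresh [12] obtained it by alternating Newton steps with slightly shortened double steps. Tensor methods have three-step order $3/2$ there [5], and a recent endgame for polynomial systems of corank one is given in [11]. Bordering [9], deflation [13] and the approximation of clusters [7] achieve quadratic convergence by first fixing a rank or a multiplicity.

The purpose of this paper is to show that a suitable variation of $\alpha$ gives a single one-point iteration whose speed does not depend on the condition number. It needs neither a rank nor the distance to the singularity. We prove the following local results.

* Near a simple fold, the errors obey $e_{n+1}\le Ce_n\sqrt{\omega(e_n)}$ uniformly over all nearby equations, for starting points in a cone (Theorem 2). For Lipschitz $F''$ this is uniform order $3/2$.
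* Near a 2-regular singular point with a kernel of any dimension, the iteration count is $O(\log\log(1/\varepsilon))$ for Hölder $F''$. This holds uniformly for solutions in a narrow cone, including its singular vertex (Theorem 1).
* The one-step estimate at folds is optimal in order for every $\omega$ (Theorem 3). No fixed rational weight function attains the doubly logarithmic count (Theorem 4).

We know of no earlier uniform estimate of this kind for an iteration that solves only linear equations and makes no rank decision.

Several ingredients come from earlier work. Stopping short of the extrapolated point, in order to stay in a cone, is the idea of [12]. Our scaling of $F'(x)$ is standard in [2, 8]. Parameters adapted to multiple scalar roots occur in [16], and dynamically weighted Halley steps for the polar decomposition occur in [14].

The paper has five sections. Section 2 defines the method and derives the recurrence relations. Section 3 contains the convergence theorems and the lower bounds. Examples are given in Section 4 and conclusions in Section 5.

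### 2. Recurrence relations

Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(1)=1$. Then $\omega(u)\ge u$ on $[0,1]$, and

$$\min\{1,c\}\,\omega(u)\le\omega(cu)\le\max\{1,c\}\,\omega(u)\qquad(c>0).$$

We write $\varphi(u)=u\sqrt{\omega(u)}$. Define

$$\delta(x)=\frac{\|(I-2L)Ld\|}{\|Ld\|},\qquad s(x)=\max\{\delta(x),\omega(\|d\|)\}^{1/2},\qquad a(s)=1+\frac{2(1-s)}{(1+s)^3},$$

with $\delta=1$ when $Ld=0$. The method is

$$x_{n+1}=J_{\alpha_n}(x_n),\qquad \alpha_n=a(s(x_n)). \tag{3}$$

A step evaluates $F,F',F''$ at one point. It solves linear equations with the same two operators as the super-Halley method, namely $F'(x)$ and $F'(x)-F''(x)d$. On $[0,\infty)$ we have $25/27\le a\le3$ and $|a'|\le8$. Also $a(1)=1$ and $a(s)=3-8s+O(s^2)$.

For $t\ge0$ and $\lambda=(1-t^2)/2$, put

$$\theta(t,\alpha):=1-\lambda-\frac{\lambda^2}{2}-\frac{\alpha\lambda^3}{2(1-\lambda)}=t+\bigl(a(t)-\alpha\bigr)\frac{\lambda^3}{2(1-\lambda)}. \tag{4}$$

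The second equality holds because $1-\lambda-\lambda^2/2-t$ and $a(t)\lambda^3/(2(1-\lambda))$ both equal $(1-t)^3(3+t)/8$. For $x^2=\sigma^2$ and $t=\sigma/x$ we have $J_\alpha(x)=\theta(t,\alpha)x$. Hence $\alpha=a(t)$ gives the exact root, as Euler's classical square-root iteration does.

Let $\bar x\in\Omega$ and $N=\ker F'(\bar x)$. We make the following assumptions.

* **C1.** On $\mathcal B(\bar x,R_0)\subseteq\Omega$ we have $\|F''(x)\|\le M$ and $\|F''(x)-F''(y)\|\le K\omega(\|x-y\|)$.
* **C2.** The range of $F'(\bar x)$ is the kernel of a projection $P$ on $Y$, with $\|P\|\le\beta$.
* **C3.** For some unit vector $v\in N$, the operator $\Lambda=F'(\bar x)+PF''(\bar x)v$ is invertible, with $\|\Lambda^{-1}\|\le\beta$.

Condition C3 is *2-regularity in the direction* $v$. If moreover $N=\mathbb Rv$, we call $\bar x$ a *simple fold*. The point $\bar x$ need not solve (1), and the method uses none of $\bar x,N,P,v,M,K,\beta$. We consider the cones

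$$\mathcal K(\kappa)=\{x:\ \bigl\|x-\|x\|v\bigr\|\le\kappa\|x\|\}.$$

The iteration is unchanged when $F$ is replaced by $\Lambda^{-1}F$. In the lemmas we make this replacement and move $\bar x$ to $0$. The operator $\Pi=\Lambda^{-1}P\Lambda=\Lambda^{-1}PF''(\bar x)v$ is a projection of norm at most $\beta^2M$. After the normalization,

$$A:=F'(0)=I-\Pi,\qquad \Pi X=N,\qquad \Pi F''(0)v=\Pi. \tag{5}$$

We write $r=\|x\|$, $\sigma=\|x^*\|$ and $e=x-x^*$. Unless stated otherwise, constants and smallness conditions depend only on $M,K,\beta,R_0,\omega$. The notation $U\asymp V$ means that $U/V$ lies between two positive constants. Since $F(x)=Ae+O((r+\sigma)^2)$,

$$\operatorname{dist}(e,N)\le\|Ae\|\le\|F(x)\|+C(r+\sigma)^2. \tag{6}$$

**LEMMA 1.** *Let $x\in\mathcal K(\kappa)$, with $\kappa$ and $r>0$ small. Then $\Gamma=F'(x)^{-1}$ exists and $\|\Gamma\|=O(1/r)$. The operator $E=\Pi(I-\Gamma A)$ is a projection onto $N$ with $\|E\|=O(1)$. The symmetric bilinear map $T=\Gamma F''(x)$ satisfies*

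$$\|T\|=O(1/r),\qquad T(x,\cdot)=E+O(\omega(r)). \tag{7}$$

*Proof.* Let $D_r=A+r^{-1}\Pi$. From $F'(x)=A+F''(0)x+O(r\omega(r))$ and (5), we get

$$D_rF'(x)=I+O(\kappa+\omega(r)).$$

By the Banach lemma, $\Gamma=(D_rF'(x))^{-1}D_r$ exists, with $\Gamma=O(1/r)$ and $\Gamma A=O(1)$. The operator $E$ takes values in $N$ and fixes $N$, so it is a projection onto $N$.

Next, $A\Gamma=I-(F'(x)-A)\Gamma=O(1)$. Hence $A(I-\Gamma A)=A\Gamma(F'(x)-A)=O(r)$, that is, $I-\Gamma A=E+O(r)$. Finally, $F''(x)x=F'(x)-A+O(r\omega(r))$ gives $T(x,\cdot)=I-\Gamma A+O(\omega(r))$. $\square$

Note that $(I-E)w=O(\operatorname{dist}(w,N))$ for all $w$. Put

$$f=Ex,\qquad g=(I-E)e,$$

so that $f=x+O(\kappa r)$. Taylor's formula for $F(x^*)=0$ about $x$ gives

$$d=e-\tfrac12T(e,e)+O\bigl(\|e\|^2\omega(\|e\|)/r\bigr). \tag{8}$$

If $\sigma\le\tau r$ for a fixed $\tau$, then (7) gives $T(e,e)=f-2Ex^*+T(x^*,x^*)+O(r\omega(r))$. Therefore

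$$d=\tfrac12f+g-\tfrac12T(x^*,x^*)+O(r\omega(r)). \tag{9}$$

We call $x\neq0$ *$(\kappa,\tau)$-admissible* if

$$x,x^*\in\mathcal K(\kappa),\qquad \sigma\le\tau r,\qquad \operatorname{dist}(e,N)\le\varphi(r).$$

For such a point we set

$$t=\frac{\sigma}{\|f\|},\qquad\lambda=\frac{1-t^2}{2},\qquad\gamma=\frac{\|x^*-tf\|}{\sigma},\qquad\eta=\omega(r)+\gamma t^2,$$

with $\gamma=0$ if $\sigma=0$. Always $\gamma=O(\kappa)$. If $N=\mathbb Rv$ and $x^*=\sigma v$, then $f=\|f\|v$ and $\gamma=0$.

The next lemma reduces a step to the scalar formula (4). Its important feature is that $g$ contributes to the remainders only to second order.

**LEMMA 2.** *Fix $\tau\ge1$ and allow constants to depend on it. Let $x$ be $(\kappa,\tau)$-admissible, with $\kappa$ and $r$ small. Then $(I-L)^{-1}=O(1)$, and*

$$d=\lambda f+g+O(\eta r),\qquad L^kd=\lambda^{k+1}f+O(\eta r)\quad(k=1,2), \tag{10}$$

$$(I-L)^{-1}f=\frac{f}{1-\lambda}+O(\eta r). \tag{11}$$

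*Moreover, for $0\le\alpha\le3$,*

$$J_\alpha(x)=(I-E)x^*+\theta(t,\alpha)f+O(\eta r). \tag{12}$$

*Proof.* We have $g=O(\varphi(r))$ and $(I-E)x^*=(I-E)(x^*-tf)=O(\gamma\sigma)$. Thus

$$x':=x-f=g+(I-E)x^*=O(\varphi(r)+\gamma\sigma). \tag{13}$$

By (7), each of $T(x',x')$, $T(x',g)$ and $T(g,g)$ is $O(\eta r)$. Since $Ex'=Eg=0$, both $T(x,x')$ and $T(x,g)$ are $O(r\omega(r))$. Substituting $f=x-x'$, we find

$$T(f,f)=f+O(\eta r),\qquad T(f,g)=O(\eta r).$$

It follows that $T(x^*,x^*)=t^2T(f,f)+O(\gamma t^2r)=t^2f+O(\eta r)$. Now (9) yields the formula for $d$.

As $L=T(d,\cdot)$, we obtain $Lf=\lambda f+O(\eta r)$ and $Lg=O(\eta r)$. We also obtain

$$L=\lambda E+O\bigl(\kappa+\sqrt{\omega(r)}\bigr).$$

The operator $I-\lambda E$ has the bounded inverse $I+\lambda(1-\lambda)^{-1}E$, because $\lambda\le1/2$. Hence $(I-L)^{-1}=O(1)$, and (10) and (11) follow. Inserting them in (2), and using $x-g=f+(I-E)x^*$, gives (12). $\square$

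**LEMMA 3.** *Under the hypotheses of Lemma 2, let $x_+$ be the result of one step of (3), and let $r_+=\|x_+\|$. Then $\|F(x_+)\|\le Cr^2$ and*

$$\|x_+-x^*\|\le C\bigl(\lambda^2r\sqrt\eta+\eta r+\gamma\sigma\bigr)\le C'\bigl(\varphi(r)+\sqrt\kappa\,\sigma\bigr). \tag{14}$$

*Furthermore, there are $t_0\in(0,1/2)$ and $C_1\ge1$, independent of $\tau$, such that $t\le t_0$ implies the following.*

(I) $C_1^{-1}(\sigma+\varphi(r))\le r_+\le C_1(\sigma+\varphi(r))$.

(II) $\|x_+/r_+-x/r\|\le C_1\bigl(\sqrt{\omega(r)}+\kappa\sigma/r_+\bigr)$.

(III) $\operatorname{dist}(x_+-x^*,N)\le\varphi(r_+)$.

*Proof.* Write $s=s(x)$, $\alpha=a(s)$ and $\theta=\theta(t,\alpha)$. With $G=I+\alpha L(I-L)^{-1}$, the step is $w=x_+-x=-d-\frac12LGd$. Hence $F(x)+F'(x)w=-\frac12F''(x)(d,Gd)$, and Taylor's formula gives

$$F(x_+)=\tfrac12\bigl[F''(x)(w,w)-F''(x)(d,Gd)\bigr]+O(r^2\omega(r)). \tag{15}$$

Since $w$, $d$ and $Gd$ are $O(r)$, we have $F(x_+)=O(r^2)$.

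By (10), $(I-2L)Ld=\lambda^2t^2f+O(\eta r)$. Thus, if $\lambda^2\ge C_0\eta$ with $C_0$ large,

$$\delta=t^2+O(\eta/\lambda^2). \tag{16}$$

In that case $|s^2-t^2|\le|\delta-t^2|+\omega(\|d\|)\le C\eta/\lambda^2$, so $|s-t|\le C\sqrt\eta/|\lambda|$. Then (4) and $|a'|\le8$ give

$$|\theta-t|\le C\lambda^2\sqrt\eta.$$

If $\lambda^2<C_0\eta$, the same bound follows from $|\theta-t|\le C|\lambda|^3$. By (12),

$$x_+-x^*=(\theta-t)f+E(tf-x^*)+O(\eta r).$$

This proves the first inequality in (14). The second follows from $r\sqrt\eta\le\varphi(r)+C\sqrt\gamma\,\sigma$.

Now let $t\le t_0<1/2$. Then $x$ is $(\kappa,1)$-admissible, so the constants below do not depend on $\tau$. We have $\lambda\ge3/8$, $\|d\|\asymp r$ and, by (16), $\delta=t^2+O(\omega(r)+\kappa t^2)$. For small $\kappa$ this gives $t^2\le2\delta+C\omega(r)$. Consequently

$$s^2\asymp t^2+\omega(r),\qquad sr\asymp\sigma+\varphi(r),\qquad\eta=O(s^2).$$

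Expanding (4) gives $\theta=s+O(s^2+t^2)=s+O(s^2)$. We choose $t_0$ so small that $s/2\le\theta\le2s$ for small $r$. By (12) and (13),

$$x_+-\theta x=O\bigl(\theta\varphi(r)+r\omega(r)+\gamma\sigma\bigr)=O\bigl(sr\sqrt{\omega(r)}+\kappa\sigma\bigr).$$

The right side is a small fraction of $\theta r$. Hence $r_+\asymp sr$, and (I) and (II) follow.

To prove (III), use $g=O(sr)$, $\alpha=3+O(s)$ and (10)–(12). They give

$$w=-f+O(sr),\qquad d=\tfrac12f+O(sr),\qquad Gd=2f+O(sr).$$

The leading terms in (15) cancel, so $F(x_+)=O(sr^2)=O(rr_+)$. By (6) and (I),

$$\operatorname{dist}(x_+-x^*,N)\le Crr_+.$$

On the other hand, $r_+\ge c\varphi(r)\ge cr^{3/2}$. Therefore $\varphi(r_+)\ge r_+^{3/2}\ge c'r^{3/4}r_+$, which exceeds $Crr_+$ for small $r$. $\square$

### 3. Convergence analysis

Two more lemmas describe the end and the beginning of the iteration.

**LEMMA 4.** *There is $\mu_0\in(0,1/2]$ with the following property. Let $x^*\in\mathcal K(\kappa)$, with $\kappa$ and $\sigma>0$ small. If $\mu=\|e\|/\sigma\le\mu_0$, then $J_\alpha(x)$ is defined for $0\le\alpha\le3$, and*

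$$\|J_\alpha(x)-x^*\|\le C\|e\|\bigl(\mu\,\omega(\|e\|)+\mu^2\bigr). \tag{17}$$

*After $j\ge0$ steps of (3) from such a point, the error is at most $2^{-2^j}\sigma$.*

*Proof.* For small $\mu_0$, Lemma 1 applies at $x$ and $r\asymp\sigma$. By (8), $d=e+O(\mu\|e\|)$. Hence $L=O(\mu)$ and $Ld=T(e,e)+O(\mu^2\|e\|)$. Substituting this and (8) in (2) proves (17).

The relative errors therefore obey $\mu_{j+1}\le C\mu_j^2$ with $C\ge1$. It suffices to require $C\mu_0\le1/2$. $\square$

The same computation applies at any regular solution near which C1 holds. It gives $\|x_{n+1}-x^*\|=O(\|x_n-x^*\|^2\omega(\|x_n-x^*\|))$. There $\delta=1+O(\|L\|)$, so $\alpha_n\to1$. Thus (3) retains the order $2+p$ of [17] at regular solutions when $\omega(u)=u^p$.

**LEMMA 5.** *Let $y,x^*\in\mathcal K(\kappa)$ and $\sigma\le\|y\|$, with $y\ne0$. Suppose that $\kappa$ is small and that $\|y\|$ is small in terms of $\kappa$. Then the Newton iterate $x_0=y-F'(y)^{-1}F(y)$ is $(C\kappa,2)$-admissible, and $\|y\|/3\le\|x_0\|\le2\|y\|$.*

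*Proof.* Apply (9) at $x=y$, with $r=\|y\|$ and $\omega(r)\le\kappa$. Here $f=y+O(\kappa r)$, $g=O(\kappa r)$ and $x^*=(\sigma/r)y+O(\kappa r)$. By (7), we get

$$x_0=\tfrac12(1+\sigma^2/r^2)\,y+O(\kappa r).$$

This gives the cone condition, the bounds on $\|x_0\|$, and $\sigma\le2\|x_0\|$. Finally, $F(x_0)=O(r^2)$. By (6), $\operatorname{dist}(x_0-x^*,N)\le Cr^2\le\varphi(\|x_0\|)$. $\square$

**THEOREM 1.** *Assume C1–C3. There are $\kappa,R,C>0$, depending only on $M,K,\beta,R_0,\omega$, with the following property. Let $F(x^*)=0$ and $\sigma=\|x^*-\bar x\|$. Suppose that one of the following holds:*

(a) $\int_0^1\sqrt{\omega(u)}\,du/u<\infty$ *and* $x^*-\bar x\in\mathcal K(\kappa)$;

(b) $N=\mathbb Rv$ *and* $x^*=\bar x+\sigma v$.

*Write $r_n=\|x_n-\bar x\|$, and let $x_0\ne\bar x$ satisfy*

$$x_0-\bar x\in\mathcal K(\kappa),\qquad\sigma/2\le r_0\le R,\qquad\operatorname{dist}(x_0-x^*,N)\le\varphi(r_0). \tag{18}$$

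*Then the sequence (3) is well defined and converges to $x^*$. Moreover:*

(i) *There is $m\in\{0,1,\dots,\infty\}$, infinite exactly when $\sigma=0$, such that*

$$C^{-1}\varphi(r_n)\le r_{n+1}\le C\varphi(r_n)\quad(n<m),\qquad\sigma\le Cr_n\quad(n\le m).$$

*If $m<\infty$, then $\|x_{m+1+j}-x^*\|\le2^{-2^j}\sigma$ for all $j\ge0$.*

(ii) *In case (b), $\|x_{n+1}-x^*\|\le C\varphi(\|x_n-x^*\|)$ for every $n\ge0$.*

(iii) *If $\omega(u)=u^p$ with $0<p\le1$, and $0<\varepsilon\le1/2$, then $\|x_n-x^*\|\le\varepsilon$ whenever*

$$n\ge1+\log_{1+p/2}\log_2(1/\varepsilon)+\log_2\log_2(1/\varepsilon).$$

By Lemma 5, the last condition in (18) is supplied by one preliminary Newton step from a smaller cone, provided $x^*-\bar x$ lies in that cone and is no longer than the starting vector.

*Proof.* We use the normalization (5) and choose the constants in the following order. Put $\tau=\max\{2,C_1\}$, and let $C_2$ be the constant $C'$ of (14) for this $\tau$. Put $B=2C_2/\mu_0$. Choose $\kappa$ so small that $\kappa_1=(3+2C_1\tau)\kappa$ is small enough for Lemmas 2–4 and $C_2\sqrt{\kappa_1}\le\mu_0/2$. The radius $R$ is chosen last.

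Let $m$ be the first index with $\sigma\ge B\varphi(r_m)$. We claim that $x_n$ is $(2\kappa,\tau)$-admissible for $n<m$, and that $x_m$ is $(\kappa_1,\tau)$-admissible if $m<\infty$. The point $x_0$ is $(\kappa,\tau)$-admissible by (18).

Suppose that $n<m$ and that the claim holds up to $n$. At $x_n$ we have $t\le2B\sqrt{\omega(r_n)}\le t_0$, so (I)–(III) apply. They give the distance condition at $x_{n+1}$, the bound $\sigma\le\tau r_{n+1}$, and

$$C_1^{-1}\varphi(r_n)\le r_{n+1}\le C_1(1+B)\varphi(r_n)\le r_n/2.$$

It remains to check the cone condition.

In case (a), suppose first that $n+1<m$. Then $\sigma/r_{n+1}\le B\sqrt{\omega(r_n)}$. By (II), the direction changes by at most $C_1(1+2B)\sqrt{\omega(r_n)}$, and the same is true of the earlier steps. Now

$$\sum_{k\le n}\sqrt{\omega(r_k)}\le\sqrt{\omega(R)}+\frac1{\log2}\int_0^R\sqrt{\omega(u)}\,\frac{du}{u}.$$

For small $R$, the total change is thus at most $\kappa$, and $x_{n+1}\in\mathcal K(2\kappa)$. If $n+1=m$, then (II) bounds the last change by $C_1\sqrt{\omega(R)}+2C_1\tau\kappa$. Hence $x_m\in\mathcal K(\kappa_1)$.

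In case (b), (III) shows that $x_{n+1}/r_{n+1}$ is within $2\sqrt{\omega(r_{n+1})}$ of $v$ or of $-v$. The second possibility is excluded by (II). Hence $x_{n+1}\in\mathcal K(\kappa)$. This proves the claim.

If $\sigma=0$, then $m=\infty$ and $r_n\to0$. If $\sigma>0$, then $m$ is finite because the $r_n$ decrease geometrically. In that case (14) gives

$$\|x_{m+1}-x^*\|\le C_2\bigl(B^{-1}+\sqrt{\kappa_1}\bigr)\sigma\le\mu_0\sigma .$$

Lemma 4 completes the proof of convergence and of (i).

For (ii), we first check that the iterates $x_n$ with $n>m$ are also admissible. They satisfy $\sigma/2\le r_n\le3\sigma/2$. Suppose that $x_{n-1}$ is admissible. If $t\le t_0$ there, then (III) gives the distance condition at $x_n$. Otherwise $r_{n-1}\le C\sigma$, and Lemma 3 and (6) give

$$\operatorname{dist}(x_n-x^*,N)\le C\sigma^2\le\varphi(r_n).$$

The cone condition follows as before, since $\|x_n-\sigma v\|\le\sigma/2$.

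Now let $x$ be any iterate, and put $\rho=\|e\|/r\le1+\tau$. Concavity gives $\rho\,\omega(r)\le C\omega(\|e\|)$. In case (b) we have $\gamma=0$ and $Ee=(1-t)f$. Hence $\eta=\omega(r)$ and $|\lambda|\le C\rho$. If $\rho\ge\omega(r)^{1/3}$, the first inequality in (14) gives

$$\|x_+-x^*\|\le C\bigl(\rho^2+\rho^{3/2}\bigr)r\sqrt{\omega(r)}\le C\|e\|\sqrt{\rho\,\omega(r)}\le C\varphi(\|e\|).$$

If $\rho<\omega(r)^{1/3}$, then $\sigma\asymp r$ and Lemma 4 applies. In this case $\rho^2\le\sqrt{\rho\,\omega(r)}\le\sqrt{\omega(\|e\|)}$, so (17) gives the same bound. This proves (ii).

For (iii), iterate $r_{n+1}\le Cr_n^{1+p/2}$. If $R$ is small, then

$$\|x_n-x^*\|\le r_n+\sigma\le2^{-(1+p/2)^n}\qquad(n\le m).$$

Together with (i), this gives

$$\|x_{m+1+j}-x^*\|\le2^{-(1+p/2)^m-2^j}.$$

Let $n$ satisfy the bound in (iii). If $n\le m$, the first estimate suffices. If $n=m+1+j$, then $m\ge\log_{1+p/2}\log_2(1/\varepsilon)$ or $j\ge\log_2\log_2(1/\varepsilon)$, and the second estimate suffices. $\square$

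At a simple fold, the restriction on the position of $x^*$ can be removed. The operator itself may also vary.

**THEOREM 2.** *Assume C1–C3 with $N=\mathbb Rv$. There are $\kappa,R,C>0$ with the following property. Let $y_+,y_-$ satisfy*

$$0<\|y_\pm-\bar x\|\le R,\qquad\pm(y_\pm-\bar x)\in\mathcal K(\kappa).$$

*Then there is $\varepsilon_0>0$ such that the following holds. Let $\tilde F$ satisfy C1 and $\|\tilde F'-F'\|+\|\tilde F''-F''\|\le\varepsilon_0$ on $\mathcal B(\bar x,R_0)$. Let $x^*$ be any zero of $\tilde F$ with $\|x^*-\bar x\|\le\varepsilon_0$.*

*For at least one of the points $y_\pm$, one Newton step followed by (3), both applied to $\tilde F$, produces a sequence that converges to $x^*$ and satisfies*

$$\|x_{n+1}-x^*\|\le C\|x_n-x^*\|\sqrt{\omega(\|x_n-x^*\|)}\qquad(n\ge0).$$

*Proof.* We find a fold of $\tilde F$ whose kernel line passes through $x^*$.

The vector $\psi=PF''(\bar x)(v,v)=\Lambda v$ spans $PY$. Choose $\ell\in X^*$ with $\ell(v)=1$. The bordered operator

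$$(w,c)\mapsto\bigl(\tilde F'(x)w-c\psi,\ \ell(w)\bigr)$$

is invertible for $(\tilde F,x)=(F,\bar x)$, and hence for nearby pairs. Let $(w(x),c(x))$ be the preimage of $(0,1)$. These functions are continuously differentiable near $\bar x$, and in the $C^1$ norm they depend continuously on $\tilde F'$.

For $\tilde F=F$ we have $w(\bar x)=v$ and $c(\bar x)=0$. Differentiating $F'(x)w(x)=c(x)\psi$ in the direction $v$ and applying $P$ gives $c'(\bar x)v=1$. Therefore the map

$$(x,u)\mapsto\bigl(x+uw(x),\,c(x)\bigr)$$

has an invertible derivative at $(\bar x,0)$. The inverse function theorem is stable under small $C^1$ perturbations. So, for small $\varepsilon_0$, we can write

$$x^*=\tilde x+uw(\tilde x),\qquad c(\tilde x)=0,$$

where $(\tilde x,u)\to(\bar x,0)$ uniformly as $\varepsilon_0\to0$.

Invertibility of the bordered operator shows that $\ker\tilde F'(\tilde x)=\mathbb Rw(\tilde x)$. It also shows that the range of $\tilde F'(\tilde x)$ is complementary to $\mathbb R\psi$, and that the associated projection tends to $P$. Put $\tilde v=\pm w(\tilde x)/\|w(\tilde x)\|$, with the sign of $u$ (either sign if $u=0$). The operator in C3 for $(\tilde F,\tilde x,\tilde v)$ tends to $\Lambda$ or to $(I-2P)\Lambda$. Both are invertible.

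Thus C1–C3 hold at $\tilde x$ with uniform constants, and $x^*=\tilde x+|u|\,\|w(\tilde x)\|\,\tilde v$ is in case (b). If $\kappa$, $R$ and then $\varepsilon_0$ are small, Lemma 5 applies to the point $y_\pm$ with the chosen sign. Theorem 1(ii) finishes the proof. $\square$

#### 3.1. On the optimality of the order

The first lower bound concerns arbitrary one-point iterations. They need not be continuous or belong to the family (2).

**THEOREM 3.** *There is $c>0$ with the following property. Let $\Phi$ be any real-valued function of $(x,F(x),F'(x),F''(x))$. For every small $r>0$ there is $F:\mathbb R\to\mathbb R$ that satisfies C1–C3 with $\bar x=0$, $v=1$ and constants independent of $r$. It has a zero in $[0,r/2]$, and the value of $\Phi$ at $x=r$ is at distance at least $c\varphi(r)$ from every zero of $F$.*

*Proof.* Let $\chi:\mathbb R\to[0,1]$ be smooth and supported in $(-1,1)$, with $\chi=1$ on $[-1/2,1/2]$. Put

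$$F_0(x)=\tfrac12x^2,\qquad F_1(x)=\tfrac12x^2-\tfrac12r^2\omega(r)\chi(x/r).$$

We have $|F_1''(x)-F_1''(y)|\le C\omega(r)\min\{1,|x-y|/r\}\le C\omega(|x-y|)$. Also $F_1'(0)=0$ and $F_1''(0)=1$. Hence both functions satisfy C1–C3 with fixed constants.

They have the same value and the same first two derivatives at $r$, so $\Phi$ returns the same point for both. Their zero sets are $\{0\}$ and $\{\pm\varphi(r)\}$. That point is at distance at least $\varphi(r)/2$ from one of these sets. $\square$

For small $r$, these problems and the point $x_0=r$ fall under Theorem 1(b). So $\varphi$ cannot be replaced by $o(\varphi)$ in Theorem 1(ii), whatever one-point iteration is used.

The second lower bound shows that the parameter has to vary. It covers Newton's and Halley's methods, and $J_\alpha$ for every fixed real $\alpha$.

**THEOREM 4.** *Let $H$ be a real rational function. Apply the iteration $x\mapsto x-H(L)d$ to $F(x)=(x^2-\sigma^2)/2$, starting from $x_0>\sigma>0$. There is $c>0$, depending only on $H$, such that no iterate with $n<c\log(x_0/\sigma)-1/c$ lies within $\sigma/2$ of a zero of $F$.*

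*Proof.* In the variable $\xi=x/\sigma$, the iteration is

$$j(\xi)=\xi\bigl(1-\lambda H(\lambda)\bigr),\qquad\lambda=\tfrac12(1-\xi^{-2}).$$

This is an odd rational function, so it maps $\{0,\infty\}$ into itself. It is Lipschitz on the Riemann sphere in the chordal metric, with some constant $b\ge2$. Hence the chordal distance from $\xi_n$ to $\{0,\infty\}$ is at most $2b^n\sigma/x_0$. The set $\{1/2\le|\xi|\le3/2\}$ is at a positive distance from $\{0,\infty\}$, and the assertion follows. $\square$

Fix $x_0$ and take $\sigma=2\varepsilon$. Then each of these methods needs at least a constant times $\log(1/\varepsilon)$ steps, on a family to which Theorem 1(iii) applies.

### 4. Numerical examples

*Example 1.* In $C[0,1]$, consider the equation of [17, Example 1],

$$F_\nu(x)=x-1-\nu\,\mathcal G\,l(x)=0,\qquad l(x)=x^{2+q}+x^3,\quad 0<q\le1,$$

where $\mathcal G$ is the Green operator of $-x''$ with zero boundary values.

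*Solution.* By the classical theory of convex nonlinearities [1], there is $\nu^*<\infty$ such that a minimal positive solution $x_\nu$ exists for $0<\nu\le\nu^*$, and no positive solution exists for $\nu>\nu^*$. As $\nu\uparrow\nu^*$, the functions $x_\nu$ tend uniformly to $\bar x=x_{\nu^*}$. The kernel of $F'_{\nu^*}(\bar x)$ is spanned by a function $v$ that is positive in $(0,1)$.

The derivative is a compact perturbation of the identity. Its range is the kernel of the functional $\zeta(y)=\int_0^1l'(\bar x)vy$. Using $v=\nu^*\mathcal G(l'(\bar x)v)$ and the symmetry of $\mathcal G$, we find

$$\zeta\bigl(F''_{\nu^*}(\bar x)(v,v)\bigr)=-\int_0^1l''(\bar x)v^3<0.$$

Hence $\bar x$ is a simple fold. Since $\bar x\ge1$, condition C1 holds with $\omega(u)=u$. Theorem 2 gives

$$\|x_{n+1}-x_\nu\|\le C\|x_n-x_\nu\|^{3/2}$$

for all $\nu\le\nu^*$ close to $\nu^*$. One constant $C$ and one pair of starting points serve all these $\nu$, although $\|F_\nu'(x_\nu)^{-1}\|\to\infty$.

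*Example 2.* Let $F(x_1,x_2)=(2x_1(1+x_2),\,x_1^2)$. This is the Lagrange system for minimizing $x_1^2$ subject to $x_1^2=0$.

*Solution.* The solution $\bar x=(0,-1)$ is not isolated, and $F'(\bar x)=0$. We have $\det(F''(\bar x)v)=-4v_1^2$, so C3 holds for every unit vector $v$ with $v_1\ne0$. Theorem 1(a) gives convergence to $\bar x$ of order $3/2$ from a cone around each such direction. The conclusion persists when smooth terms vanishing to third order at $\bar x$ are added.

*Example 3.* Let $F(x)=x^2/2$, $\omega(u)=u$ and $x_0=1/2$.

*Solution.* Here $\delta=0$, $s(x)=\sqrt{x/2}$ and $x_{n+1}=(3-\alpha_n)x_n/8$. The iterates are as follows.

| $n$ | Chebyshev | super-Halley | method (3) | $\alpha_{n-1}$ |
|---|---|---|---|---|
| 1 | $1.9\cdot10^{-1}$ | $1.3\cdot10^{-1}$ | $1.1\cdot10^{-1}$ | 1.296 |
| 2 | $7.0\cdot10^{-2}$ | $3.1\cdot10^{-2}$ | $1.6\cdot10^{-2}$ | 1.825 |
| 3 | $2.6\cdot10^{-2}$ | $7.8\cdot10^{-3}$ | $1.1\cdot10^{-3}$ | 2.414 |
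| 4 | $9.9\cdot10^{-3}$ | $2.0\cdot10^{-3}$ | $2.6\cdot10^{-5}$ | 2.818 |
| 5 | $3.7\cdot10^{-3}$ | $4.9\cdot10^{-4}$ | $9.3\cdot10^{-8}$ | 2.971 |
| 6 | $1.4\cdot10^{-3}$ | $1.2\cdot10^{-4}$ | $2.0\cdot10^{-11}$ | 2.998 |
| 7 | $5.2\cdot10^{-4}$ | $3.1\cdot10^{-5}$ | $6.3\cdot10^{-17}$ | 3.000 |

### 5. Conclusions

Letting the continuation parameter move beyond the super-Halley method removes the slow phase that every fixed member of the family suffers near a singular point. At simple folds, the resulting iteration satisfies the best possible uniform one-step estimate for each concave modulus $\omega$ vanishing at zero. For Hölder second derivatives it needs $O(\log\log(1/\varepsilon))$ steps independently of the condition number. It keeps the usual order at regular solutions.

The results are local and assume exact arithmetic. When the kernel has dimension greater than one, they require the solution to lie in a narrow cone and $\sqrt\omega$ to satisfy Dini's condition. Theorem 3 concerns one-step estimates and does not exclude a larger $R$-order for other algorithms. Singular points that are not 2-regular, such as cusps, are not covered.

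## REFERENCES

[1] M. G. CRANDALL AND P. H. RABINOWITZ, Some continuation and variational methods for positive solutions of nonlinear elliptic eigenvalue problems, *Arch. Rational Mech. Anal.* **58** (1975), 207–218.

[2] D. W. DECKER, H. B. KELLER AND C. T. KELLEY, Convergence rates for Newton's method at singular points, *SIAM J. Numer. Anal.* **20** (1983), 296–314.

[3] D. W. DECKER AND C. T. KELLEY, Expanded convergence domains for Newton's method at nearly singular roots, *SIAM J. Sci. Statist. Comput.* **6** (1985), 951–966.

[4] J. A. EZQUERRO, J. M. GUTIÉRREZ AND M. A. HERNÁNDEZ, A construction procedure of iterative methods with cubical convergence II: Another convergence approach, *Appl. Math. Comput.* **92** (1998), 59–68.

[5] D. FENG, P. D. FRANK AND R. B. SCHNABEL, Local convergence analysis of tensor methods for nonlinear equations, *Math. Programming* **62** (1993), 427–459.

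[6] A. FISCHER, A. F. IZMAILOV AND M. V. SOLODOV, Accelerating convergence of the globalized Newton method to critical solutions of nonlinear equations, *Comput. Optim. Appl.* **78** (2021), 273–286.

[7] M. GIUSTI, G. LECERF, B. SALVY AND J.-C. YAKOUBSOHN, On location and approximation of clusters of zeros: case of embedding dimension one, *Found. Comput. Math.* **7** (2007), 1–58.

[8] A. GRIEWANK, Starlike domains of convergence for Newton's method at singularities, *Numer. Math.* **35** (1980), 95–111.

[9] A. GRIEWANK, On solving nonlinear equations with simple singularities or nearly singular solutions, *SIAM Rev.* **27** (1985), 537–563.

[10] A. F. IZMAILOV, A. S. KURENNOY AND M. V. SOLODOV, Critical solutions of nonlinear equations: local attraction for Newton-type methods, *Math. Program.* **167** (2018), 355–379.

[11] M. KARAPETYANTS, V. KOLMOGOROV AND J. ZAPATA, A superlinear arclength endgame for corank-one singular polynomial systems, arXiv:2607.06329 (2026).

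[12] C. T. KELLEY AND R. SURESH, A new acceleration method for Newton's method at singular points, *SIAM J. Numer. Anal.* **20** (1983), 1001–1009.

[13] A. LEYKIN, J. VERSCHELDE AND A. ZHAO, Newton's method with deflation for isolated singularities of polynomial systems, *Theoret. Comput. Sci.* **359** (2006), 111–122.

[14] Y. NAKATSUKASA, Z. BAI AND F. GYGI, Optimizing Halley's iteration for computing the matrix polar decomposition, *SIAM J. Matrix Anal. Appl.* **31** (2010), 2700–2720.

[15] C. OBERLIN AND S. J. WRIGHT, An accelerated Newton method for equations with semismooth Jacobians and nonlinear complementarity problems, *Math. Program.* **117** (2009), 355–386.

[16] N. OSADA, Chebyshev–Halley methods for analytic functions, *J. Comput. Appl. Math.* **216** (2008), 585–599.

[17] M. PRASHANTH AND D. K. GUPTA, Convergence of a parametric continuation method, *Kodai Math. J.* **37** (2014).

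[18] G. W. REDDIEN, On Newton's method for singular problems, *SIAM J. Numer. Anal.* **15** (1978), 993–996.
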